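# THE PRICE OF KNOWING ONLY ONE'S OWN COVARIANCE ROWS IN DISTRIBUTED LMMSE ESTIMATION OVER NOISY LINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed linear minimum mean-square error (LMMSE) estimation is considered when each sensor knows only its own rows of the covariance. The links are noisy, and each has an energy budget proportional to $k$, averaged over a prior on the model. For priors with finite support, the least excess error of any linear protocol is shown to be $(\mathcal K+o(1))/k$, where $\mathcal K$ solves a convex flow problem indexed by pairs of models. The worst case over priors is then found on every network, up to constant factors, for scalar signals and normalized covariances with bounded absolute row sums. It is a multicommodity-flow parameter, within a squared logarithm of the inverse spectral gap, whereas a known model costs only the largest effective resistance. The ratio can be linear in the number of observations. The lower bound extends to deterministic nonlinear protocols that must work for all data and noise distributions with the given means and covariances.

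## 1. INTRODUCTION

Sensors with correlated data cannot read their LMMSE weights off local statistics, because the weights involve the inverse of the whole covariance matrix. Schizas, Giannakis and Ribeiro [1] (see also [2]) gave noise-resilient algorithms in which a sensor needs only its own rows of that matrix. Their messages are at least as long as the network's entire data vector, and transmit power is not constrained. They refrain from comparing with [3], whose sensors are supplied with inverse covariance information. This prompts a question: *for a given transmit energy, how much accuracy is necessarily lost because the covariance is known only row by row?*

The closest results that we know of assume a known model. Bounds for linear relaying of one signal through a noisy network go back to Elias [4]. For two terminals, the bounds are asymptotically attained with passive [5] and active [6] feedback. Averaging over noisy links with near-optimal network scaling appears in [7]. With independent Gaussian noise, coding gives exponentially decaying error [8]. None of these works treats an estimator whose coefficients are determined only by the sensors jointly.

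Our contributions, all under average per-link energy budgets, are:

i) the exact asymptotic error constant of linear protocols under row-wise knowledge, for any finite family of models;

ii) its worst-case order on every network, for scalar signals and normalized covariances with bounded absolute row sums, with an algorithm that attains this order for any prior; and

iii) a matching lower bound for deterministic nonlinear protocols, when only the means and covariances of data and noise are guaranteed.

The known-model case serves only as a benchmark.

Several tools are borrowed. Lemma 1 is a form of Tellegen's theorem for signal-flow networks [9]. Our flow problem is modelled on the quantum adversary bound, and the coarse estimates in Section 3.2 resemble the catalyst of [10]. Amplifying small residuals is the idea of [11]. The graph parameter that emerges is essentially Kahale's [12], and the duality between flows and metrics is as in [12, 13].

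Section 3 derives the exact constant, Section 4 finds its worst case, and Section 5 gives examples.

## 2. PROBLEM FORMULATION AND PRELIMINARIES

There are $J\ge2$ sensors. Sensor $j$ has neighbors $\mathcal N_j$ and observes $x_j\in\mathbb R^{L_j}$, with $L_j\ge1$. The stacked data $x\in\mathbb R^L$ and the signal $s\in\mathbb R^p$ have zero mean. Indices $a,b$ denote entries of $x$; when used as locations, they stand for the sensors holding those entries.

A *model* is a pair $\theta=(C,C_{sx})$ with $C=C_{xx}\succ0$. It is drawn from a prior $\mu$ known to all. As in [1], sensor $j$ is told its row block of $C$ and its block $C_{sx_j}$. Write $\theta'\sim_j\theta$ if these blocks agree in the two models. We compare two scenarios:

**(s1)** The model is known to all, that is, $\mu$ is a point mass.

**(s2)** The prior $\mu$ is arbitrary.

Each sensor in a nonempty set $\mathcal D$ must estimate $\hat s=C_{sx}C^{-1}x$. Stack their outputs, scaled by $|\mathcal D|^{-1/2}$, in a vector $o$. The target is then $T(\theta)x$, where $T(\theta):=|\mathcal D|^{-1/2}\,\mathbf 1\otimes C_{sx}C^{-1}$. Let $X_j$ and $\Pi_j$ be the coordinate projectors onto the entries of $x$ and $o$ that belong to sensor $j$. Their sums over a set $S$ of sensors are $X_S$ and $\Pi_S$.

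A *protocol* follows a fixed finite schedule of scalar transmissions. Sending $t$ on the directed link $\ell$ delivers $t+\eta$, where $\eta$ has variance $\sigma_\ell^2>0$. Given $\theta$, the noises have zero mean and are uncorrelated with each other and with $x$. A protocol is *linear* if every transmission and output is a linear combination of the sensor's data and earlier receptions. The coefficients may depend arbitrarily on what that sensor knows of $\theta$.

The energy sent on $\ell$, averaged over model, data and noise, must be at most $kP_\ell$. This is the energy of $k$ slots at power $P_\ell>0$. Let $D_\mu(k)$ be the infimum of $E\|o-T(\theta)x\|^2$ over linear protocols. By orthogonality, it is the average excess MSE over the centralized estimator. The *noise constant* is
$$K(\mu):=\limsup_{k\to\infty}kD_\mu(k).$$

Set $\gamma_\ell:=P_\ell/\sigma_\ell^2$. The *conductance* $\gamma_e$ of an edge $e$ is the sum of $\gamma_\ell$ over its two directions. We assume (a1) throughout, and (a2) in Section 4.

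**(a1)** The graph is connected, and every edge can be used in both directions.

**(a2)** The signal is scalar with variance at most 1. Every model satisfies $C\succeq I$ and $\max_a\sum_b|C_{ab}|\le\kappa$, for a fixed $\kappa\ge3$.

Under (a2), put $c:=C_{sx}^T$ and $w:=C^{-1}c$. Then
$$C\preceq\kappa I,\qquad c^TC^{-1}c\le1,\qquad \|w\|^2\le1,\qquad\|c\|^2\le\kappa. \tag{1}$$

## 3. THE OPTIMAL NOISE CONSTANT

In this section $\mu$ has finite support $\Theta$. The arguments apply to any family of target matrices $T(\theta)$, and they allow sensors without data.

**Definition 1** *A flow for $T$ assigns to every edge $\{i,j\}$ and all $\theta',\theta\in\Theta$ a matrix $F_{ji}(\theta',\theta)=-F_{ij}(\theta',\theta)$ such that*
$$\sum_{i\in\mathcal N_j}F_{ji}(\theta',\theta)=T(\theta')X_j-\Pi_jT(\theta)\qquad\text{whenever }\theta'\sim_j\theta. \tag{2}$$

Thus Kirchhoff's current law is imposed only at sensors that cannot tell the two models apart. Let $\bar F_e$ be the block matrix whose $(\theta',\theta)$ block is $\sqrt{\mu(\theta')\mu(\theta)}\,F_e(\theta',\theta)C(\theta)^{1/2}$. With $\|\cdot\|_*$ denoting the nuclear norm, define
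$$\mathcal K(T):=\min_{F}\ \sum_e\|\bar F_e\|_*^2/\gamma_e. \tag{3}$$

Every $T$ has a flow. If $\theta'=\theta$, the right sides of (2) sum to zero. Otherwise some sensor distinguishes the models and can absorb the imbalance. Hence $\sqrt{\mathcal K}$ is a seminorm on a finite-dimensional space, and there is a $k_0$ such that
$$\mathcal K(T)\le k_0\,E\|T(\theta)x\|^2\quad\text{for all }T. \tag{4}$$

**Proposition 1** *Under (a1), for every finitely supported prior,*
$$\frac{\mathcal K(T)}{k+k_0}\le D_\mu(k)\le\frac{\mathcal K(T)}k+O(k^{-4/3}),$$
*where $k_0$ and the implied constant depend on the network and the prior. In particular, $K(\mu)=\mathcal K(T)$.*

### 3.1. From Protocols to Flows

Stack all transmissions in $t$ and all receptions in $r=t+\eta$. A linear protocol reads
$$t=Ax+Br,\qquad o=Gx+Hr,$$
with $B$ strictly lower triangular. Put $U:=(I-B)^{-1}A$ and $V:=H(I-B)^{-1}$. The data component of $t$ is $Ux$, and
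$$o=\hat Tx+V\eta,\qquad \hat T:=G+HU=G+VA.$$
Let $E_\ell$ project onto the uses of link $\ell$.

**Lemma 1** *The matrices $F_{ji}(\theta',\theta):=V(\theta')(E_{j\to i}-E_{i\to j})U(\theta)$ form a flow for $\hat T$.*

*Proof.* Let $E^+$ and $E^-$ project onto the uses sent and received by sensor $j$. Locality means
$$E^+A=AX_j,\quad E^+B=BE^-,\quad\Pi_jG=GX_j,\quad\Pi_jH=HE^-,$$
and each of these four matrices is the same under $\theta$ and $\theta'\sim_j\theta$. Let primes denote evaluation at $\theta'$. From $U=A+BU$ and $V'=H'+V'B'$,
$$V'(E^+-E^-)U=V'E^+(A+BU)-(H'+V'B')E^-U=V'A'X_j-\Pi_jHU.$$
Adding $G'X_j-\Pi_jG=0$ gives $\hat T'X_j-\Pi_j\hat T$. ∎

Stack the matrices $\sqrt{\mu(\theta)}V(\theta)$ vertically in $\bar V$, and $\sqrt{\mu(\theta)}U(\theta)C(\theta)^{1/2}$ horizontally in $\bar U$. The budget gives $\|E_\ell\bar U\|_F^2\le kP_\ell$. The protocol's error is $D=D_0+\sum_eD_e$, where
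$$D_0:=E\|(T-\hat T)x\|^2,\qquad D_e:=\sum_{\ell\in e}\sigma_\ell^2\|\bar VE_\ell\|_F^2.$$
The flow of Lemma 1 satisfies
$$\|\bar F_e\|_*\le\sum_{\ell\in e}\|\bar VE_\ell\|_F\|E_\ell\bar U\|_F\le\sqrt{k\gamma_eD_e}.$$
So $\mathcal K(\hat T)\le k(D-D_0)$. By (4) and the Cauchy–Schwarz inequality,
$$\sqrt{\mathcal K(T)}\le\sqrt{k(D-D_0)}+\sqrt{k_0D_0}\le\sqrt{(k+k_0)D}.$$
This is the lower bound in Proposition 1.

### 3.2. From Flows to Protocols

Take an optimal flow. For each direction $\ell=(j\to i)$ of an edge $e$ with nonzero flow, the singular value decomposition gives $(\gamma_\ell/\gamma_e)\bar F_{ji}=\bar V_\ell\bar U_\ell$ with
$$\|\bar U_\ell\|_F^2=P_\ell,\qquad\|\bar V_\ell\|_F^2=(\gamma_\ell/\gamma_e)^2\|\bar F_e\|_*^2/P_\ell.$$
On other edges take both factors to be zero. Then $\sum_\ell\sigma_\ell^2\|\bar V_\ell\|_F^2=\mathcal K(T)$. Removing the weights from the blocks gives
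$$F_{ji}(\theta',\theta)=V_{j\to i}(\theta')U_{j\to i}(\theta)-V_{i\to j}(\theta')U_{i\to j}(\theta). \tag{5}$$

Let $\theta_*$ be the true model. To *relay* a vector with gain $g$ means to multiply it by $g$, forward it along a fixed walk, and divide by $g$ on arrival. This adds noise of variance $O(g^{-2})$. In a *$\theta$-gated* relay, the walk visits all sensors, and sensor $j$ multiplies by $1\{\theta\sim_j\theta_*\}$. The vector then arrives multiplied by $1\{\theta=\theta_*\}$.

Set $h:=k^{2/3}$, and let $k'=k-O(k^{2/3})$ be chosen below. The protocol has three stages.

*Stage 1.* For every $\theta\in\Theta$, all data are sent to all sensors by $\theta$-gated relays of gain $\sqrt h$. Sensor $j$ obtains $\tilde x_j^\theta$, which equals $1\{\theta=\theta_*\}x$ plus noise of variance $O(1/h)$. It forms $\tilde o_j:=\Pi_j\sum_\theta T(\theta)\tilde x_j^\theta$.

*Stage 2.* On each outgoing link $\ell$, sensor $j$ sends $\tau_\ell:=\sum_\theta U_\ell(\theta)\tilde x_j^\theta$ with gain $\sqrt{k'}$. The receiver obtains $\hat\tau_\ell=\tau_\ell+\eta_\ell/\sqrt{k'}$.

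*Stage 3.* For each $\theta\sim_j\theta_*$, sensor $j$ computes
$$z_j^\theta:=T(\theta)X_jx+\sum_{\ell\text{ into }j}V_\ell(\theta)\hat\tau_\ell-\sum_{\ell\text{ out of }j}V_\ell(\theta)\tau_\ell-\tilde o_j.$$
By (2) and (5), this vanishes in the absence of noise, so its second moment is $O(1/h)$. It is sent to every destination by a $\theta$-gated relay of gain $h$. Destination $i$ sums what arrives, applies $\Pi_i$, and adds $\tilde o_i$.

Only the terms with $\theta=\theta_*$ pass the gates, and
$$\sum_j\big(z_j^{\theta_*}+\tilde o_j\big)=T(\theta_*)x+\sum_\ell V_\ell(\theta_*)\eta_\ell/\sqrt{k'}.$$
The error is therefore $\mathcal K(T)/k'+O(h^{-2})$. Stages 1 and 3 use energy $O(h)$, and Stage 2 uses $k'(P_\ell+O(1/h))$. A suitable $k'$ thus meets all budgets, which proves Proposition 1. ∎

## 4. THE PRICE OF ROW-WISE KNOWLEDGE

Let $R_{ij}$ be the effective resistance for the conductances $\gamma_e$, and let $R:=\max_{i,j}R_{ij}$. We use three standard facts [14]:

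- $R_{ij}$ is the minimum of $\sum_ef_e^2/\gamma_e$ over unit flows from $i$ to $j$, attained by the electrical flow.
- $R_{ij}$ is the maximum of $(\phi_i-\phi_j)^2$ over potentials with $\sum_e\gamma_e(\nabla_e\phi)^2\le1$.
- $R_{ij}$ is a metric.

**Definition 2** *For edge lengths $d_e\ge0$, let $d(\cdot,\cdot)$ be the shortest-path distance. The spread of the network is*
$$Q:=\max\Big\{\frac1L\sum_{a<b}d(a,b)^2:\ \sum_e\gamma_ed_e^2\le1\Big\}.$$

Let $\lambda_2:=\min_\phi\sum_e\gamma_e(\nabla_e\phi)^2/\sum_a(\phi_a-\bar\phi)^2$ be the spectral gap, where $\bar\phi$ is the mean over the $L$ entries. Then
$$\frac R2\le\frac1{\lambda_2}\le Q\le\min\Big\{\frac{LR}2,\ \frac{O(\log^2J)}{\lambda_2}\Big\}. \tag{6}$$
The first inequality follows from the potential attaining $R$, and the second from taking $d_e=|\nabla_e\phi|$. Using $d(a,\cdot)$ as a potential gives $d(a,b)^2\le R$, and hence $Q\le LR/2$. The last bound is Kahale's [12]. It follows by applying the definition of $\lambda_2$ to each coordinate of a Euclidean embedding of $d$ with distortion $O(\log J)$ [15].

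Our main result is that row-wise knowledge replaces $R$ by $Q$.

**Proposition 2** *Under (a1), for every destination set, and with suprema over models and priors satisfying (a2),*
$$\text{(s1):}\qquad R/2\ \le\ \sup K(\mu)\ \le\ (1+\sqrt\kappa)^2R, \tag{7}$$
$$\text{(s2):}\qquad Q/18\ \le\ \sup K(\mu)\ \le\ 18\kappa^2Q. \tag{8}$$

The upper bounds use two subroutines. Their inputs are assumed uncorrelated with the link noises met in transit, and their second moments are averaged over $\theta$.

**Lemma 2** *For every $\epsilon>0$, the following tasks have linear protocols whose coefficients do not depend on $\theta$ and whose errors consist of link noise alone.*

*(i) Given a unit flow $f$ and a share $g_e>0$ of the budgets on each edge, a scalar with second moment at most $\beta^2+o(1)$ is carried from the source of $f$ to its sink. The error variance is at most $(\beta^2+\epsilon)\sum_ef_e^2/(kg_e\gamma_e)+o(1/k)$.*

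*(ii) Let $z\in\mathbb R^L$ be held by the sensors as $x$ is. Suppose its second-moment matrix tends to $\Gamma$, where $\mathbf 1^T\Gamma\mathbf 1\le1$ and $\Gamma\preceq\Lambda$ for a diagonal $\Lambda$ of trace at most $\kappa$. With a share $g$ of all budgets, $\mathbf 1^Tz$ is delivered to all destinations. The average error variance is at most $((1+\sqrt\kappa)^2R+\epsilon)/(gk)+o(1/k)$.*

*Proof.* Use the protocol of Section 3.2, designed for a single model with covariance $\beta^2+\epsilon$ or $\Gamma+\epsilon'I$. Its error does not depend on the input. Its energy is monotone in the input's second-moment matrix, so the budgets hold for large $k$. Using $f$ in (3) gives (i).

For (ii), let $f^{j}$ be the unit electrical flow from sensor $j$ to sensor 1, and put $f_e:=(f_e^a)_{a=1}^L$. Give $F_e$ the row $|\mathcal D|^{-1/2}(f_e^T-f_e^j\mathbf 1^T)$ for destination $j$. This satisfies (2) and is a difference of two matrices of rank at most one. As $\epsilon'\to0$, their costs in (3) tend to at most $\sum_ef_e^T\Lambda f_e/\gamma_e\le\kappa R$ and $R\,\mathbf 1^T\Gamma\mathbf 1\le R$. The triangle inequality finishes the proof. ∎

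Taking $z_a=w_ax_a$ and $\Lambda=\kappa\,\mathrm{diag}(w_a^2)$ gives the upper bound in (7).

For the lower bound, take $C=I$ and $c=u_a$, the $a$-th unit vector. Since the nuclear norm dominates the Frobenius norm, $\mathcal K\ge|\mathcal D|^{-1}\sum_{j\in\mathcal D}R_{aj}$. This is at least $R/2$ when $a$ is placed at a suitable end of a pair attaining $R$.

### 4.1. An Order-Optimal Algorithm

The following algorithm works for any prior satisfying (a2) and does not enumerate models. It exploits the fact that $C_{ab}$ is known at both $a$ and $b$, so that each end can apply a square root of it.

Define $\alpha_{ab}^2:=E[w_a^2|C_{ab}|]$, $\beta_{ab}^2:=E|C_{ab}|$ and $\omega_{ab}:=\alpha_{ab}\beta_{ab}$.

**Lemma 3** *There are unit flows $f^{ab}$ from $b$ to $a$ whose loads $\Phi_e:=\sum_{a,b}\omega_{ab}|f_e^{ab}|$ satisfy $\sum_e\Phi_e^2/\gamma_e\le8\kappa^2Q$.*

*Proof.* Route each pair along a mixture of simple paths. By the minimax theorem, $(\sum_e\Phi_e^2/\gamma_e)^{1/2}$ can be made at most $\max_d\sum_{a,b}\omega_{ab}d(a,b)$, with $d$ as in Definition 2.

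Let $\bar d_a:=L^{-1}\sum_bd(a,b)$. Then $d(a,b)\le\bar d_a+\bar d_b$ and $\sum_a\bar d_a^2\le2Q$. By (a2) and (1), $\sum_{a,b}\alpha_{ab}^2\le\kappa$, and the row and column sums of $(\beta_{ab}^2)$ are at most $\kappa$. The Cauchy–Schwarz inequality gives $\sum_{a,b}\omega_{ab}(\bar d_a+\bar d_b)\le2\kappa\sqrt{2Q}$. ∎

We also need a coarse solver. Let $v$ be held like $x$, with $E[\|v\|^2\mid\theta]=O(\zeta^2)$ uniformly in $\theta$. Starting from zero, run
$$y\leftarrow y+\kappa^{-1}(v-Cy)$$
for $\lceil\kappa\ln h\rceil$ steps, where $h=k^{2/3}$. Each sensor updates its own entries using its own rows, and obtains the other entries by relays of gain $\sqrt h/\zeta$. Since $\|I-C/\kappa\|\le1-1/\kappa$, the result equals $C^{-1}v$ up to mean-square error $O(\zeta^2/h)$, uniformly in $\theta$. The energy used is $O(h\ln h)=o(k)$.

*Step 1.* Apply the solver to $x$, and call the result $\tilde y$.

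*Step 2.* For all $a,b$, carry $|C_{ab}|^{1/2}\tilde y_b$ from $b$ to $a$ by Lemma 2(i). Use the flow $f^{ab}$ and the shares $\frac23\omega_{ab}|f_e^{ab}|/\Phi_e+\epsilon$, with $0/0:=0$. Call the error $\xi_{ab}$. Also deliver $c^T\tilde y$ to the destinations by Lemma 2(ii) with share $\frac13$, and call the error $\xi_j$ at destination $j$. The moment conditions hold with $\beta=\beta_{ab}$ and $\Lambda=\mathrm{diag}(Ec_b^2)$, because $C^{-1}x$ has covariance $C^{-1}\preceq I$.

*Step 3.* The holder of entry $a$ multiplies its receptions by $\mathrm{sgn}(C_{ab})|C_{ab}|^{1/2}$ and subtracts their sum from $x_a$. This produces
$$\rho=x-C\tilde y-\nu,\qquad\nu_a:=\sum_b\mathrm{sgn}(C_{ab})|C_{ab}|^{1/2}\xi_{ab}.$$
As $\rho$ has second moment $O(1/h)$, the solver finds $C^{-1}\rho$ with mean-square error $O(h^{-2})$. Each sensor relays its part of $c^TC^{-1}\rho$ with gain $h$ to the destinations, which add these parts to their result from Step 2.

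Up to a term of second moment $O(h^{-2})=o(1/k)$, destination $j$ now holds
$$c^T\tilde y+\xi_j+w^T\rho=\hat s+\xi_j-w^T\nu.$$
The errors $\xi_{ab}$ are uncorrelated with each other and with $\xi_j$, and their variances do not depend on $\theta$. Hence $E(w^T\nu)^2=\sum_{a,b}\alpha_{ab}^2E\xi_{ab}^2$. Pairs with $\omega_{ab}=0$ have $\alpha_{ab}=0$ and contribute nothing.

The shares total at most $1+L^2\epsilon+o(1)$. Rescaling $k$, and letting first $k\to\infty$ and then $\epsilon\to0$, gives
$$K(\mu)\le\frac32\sum_e\frac{\Phi_e^2}{\gamma_e}+3(1+\sqrt\kappa)^2R\le12\kappa^2Q+6\kappa^2Q.$$
Here we used $R\le2Q$ and $1+\sqrt\kappa\le\kappa$. This proves the upper bound in (8).

### 4.2. A Lower Bound That Covers Nonlinear Protocols

Now let transmissions and outputs be arbitrary deterministic Borel functions of a sensor's covariance blocks, data and receptions. The sensors may, for instance, try to tell each other the model.

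For each $\theta$, measure the error and each link energy by its supremum over all joint laws of $(x,\eta)$ with the prescribed means and covariances. Then average over $\mu$. These laws make $\eta$ uncorrelated with $x$, but not necessarily independent of it. For linear protocols every such law gives the same values, so the next result implies the lower bound in (8).

**Proposition 3** *Under (a1), there is a prior on at most $L/2+1$ models, satisfying (a2) with $\kappa=3$, for which every deterministic protocol meeting the budgets in this worst-case sense has worst-case error*
$$D\ge\frac{Q}{18k+27Q}\qquad\text{for all }k>0.$$

The proof starts from a classical duality [16].

**Lemma 4** *Let $\psi\ge0$ and $\Sigma\succ0$. Suppose $E\psi(z)\le m<\infty$ for all laws with mean zero and covariance $\Sigma$. Then there are a vector $v$ and a matrix $M$ with $\psi(z)\le\|v+Mz\|^2$ for all $z$ and $\|M\Sigma^{1/2}\|_F^2\le m$.*

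*Proof.* The supremum of $E\psi$ over finitely supported laws is a nonnegative concave function of their first and second moments. It is finite at the interior point $(0,\Sigma)$, so it is finite everywhere and has a supergradient at that point. Evaluating the supporting affine function at point masses gives a quadratic polynomial $q\ge\psi$ whose mean under $(0,\Sigma)$ is at most $m$. Being nonnegative, $q$ has the form $\|v+Mz\|^2$. ∎

Assume $D<\infty$. Let $\bar t_e$ and $\bar\eta_e$ collect the transmissions and noises on edge $e$, each divided by its $\sigma_\ell$. For every model, Lemma 4 gives the pointwise bounds
$$\|o-Tx\|\le O(1)+\|M_0x\|+\sum_em_e\|\bar\eta_e\|, \tag{9}$$
$$\|\bar t_e\|\le O(1)+\|N_ex\|\quad\text{when }\eta=0. \tag{10}$$
The $O(1)$ terms do not depend on $(x,\eta)$, and $m_e$ is the Frobenius norm of the block acting on $\bar\eta_e$. With $m_0:=\|M_0C^{1/2}\|_F$,
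$$E_\mu\Big[m_0^2+\sum_em_e^2\Big]\le D,\qquad E_\mu\|N_eC^{1/2}\|_F^2\le k\gamma_e. \tag{11}$$

A cut-and-paste argument, of the kind used in communication complexity, now replaces Lemma 1.

**Lemma 5** *Let $\theta'\sim_j\theta$ for all $j\in S$, and let $\partial S$ be the set of edges leaving $S$. For every $v\in\mathbb R^L$,*
$$\|T(\theta')X_Sv-\Pi_ST(\theta)v\|\le\|M_0(\theta')X_Sv\|+\|M_0(\theta)v\|+\sum_{e\in\partial S}m_e(\theta')\|N_e(\theta)v\|.$$

*Proof.* Consider two noiseless runs. The first has model $\theta$ and data $\lambda v$, and the second has model $\theta'$ and data $0$.

Build a third run with model $\theta'$, data $\lambda X_Sv$, and noise only on $\partial S$. Choose this noise so that receivers in $S$ get their symbols from the first run, and the other receivers get theirs from the second. By induction over the schedule, sensors in $S$ behave as in the first run and the others as in the second.

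Each noise entry is, up to sign, the difference of the two runs' symbols. So (10) gives $\|\bar\eta_e\|\le\lambda\|N_e(\theta)v\|+O(1)$. By (9) for the first two runs, the third run's output lies within $\lambda\|M_0(\theta)v\|+O(1)$ of $\lambda\Pi_ST(\theta)v$. Apply (9) to the third run, divide by $\lambda$, and let $\lambda\to\infty$. ∎

*Proof of Proposition 3.* Take lengths attaining $Q$. Choose $\lfloor L/2\rfloor$ disjoint pairs $(a,a^*)$ of entries uniformly at random. The mean of $\sum d(a,a^*)^2$ is $2\lfloor L/2\rfloor Q/(L-1)\ge Q$, so some pairing has sum at least $Q$. Fix it, and discard pairs at distance zero. Rescale the lengths so that $\pi_a:=d(a,a^*)$ satisfies
$$\sum_a\pi_a^2=1,\qquad\sum_e\gamma_ed_e^2\le1/Q.$$
Here and below, $a$ ranges over the first members of the pairs.

All models share one covariance $C$. It has the block $\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$ on each pair and is the identity elsewhere. The models are:

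- $\theta_0$, with $c=0$ and probability $1/2$;
- $\theta_a$, with $c=u_{a^*}$ and probability $\pi_a^2/2$.

Under $\theta_a$, the estimator is $(2x_{a^*}-x_a)/3$. Only the holder of $a^*$ can distinguish $\theta_a$ from $\theta_0$. In particular, the holder of $a$ does not know whether its observation is needed.

Put $v_a:=Cu_a/\sqrt2$. The vectors $C^{-1/2}v_a$ are orthonormal. Hence $\|M_0(\theta_0)v_a\|\le m_0(\theta_0)$ and, by (11),
$$\sum_a\|N_e(\theta_0)v_a\|^2\le2k\gamma_e. \tag{12}$$

For $0<\tau<\pi_a$, the set $S=\{j:d(j,a^*)>\tau\}$ contains the holder of $a$ but not that of $a^*$. Thus $X_Sv_a=\sqrt2u_a$. Lemma 5 with $(\theta',\theta)=(\theta_a,\theta_0)$, together with $C\succeq I$, gives
$$\frac{\sqrt2}3\le\sqrt2\,m_0(\theta_a)+m_0(\theta_0)+\sum_{e\in\partial S}m_e(\theta_a)\|N_e(\theta_0)v_a\|.$$

Edge $e$ lies in $\partial S$ for a set of $\tau$ of length at most $d_e$. Integrate over $\tau$, multiply by $\pi_a$, and sum over $a$. Write $\bar m_e^2:=\sum_a\pi_a^2m_e(\theta_a)^2$, and define $\bar m_0$ likewise. Using (12),
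$$\frac{\sqrt2}3\le\sqrt2\,\bar m_0+m_0(\theta_0)+\sum_ed_e\sqrt{2k\gamma_e}\;\bar m_e.$$
By (11), $\bar m_0^2+m_0(\theta_0)^2+\sum_e\bar m_e^2\le2D$. The Cauchy–Schwarz inequality yields $2/9\le(3+2k/Q)\,2D$, which is the claim. This also completes the proof of Proposition 2. ∎

The worst case over laws matters only for nonlinear protocols. Proposition 3 makes no claim about codes designed for independent Gaussian noise, such as those in [8].

## 5. EXAMPLES

Let all conductances equal 1. First take two sensors with $m$ observations each, with sensor 1 as the destination. Let $C=\left[\begin{smallmatrix}2I&I\\I&2I\end{smallmatrix}\right]$ and $c=u_\theta$, where $\theta$ is uniform over the entries of sensor 1.

Sensor 2 cannot distinguish any two models, so (2) forces $F_{21}(\theta',\theta)=T(\theta')X_2$. Then $\bar F\bar F^T=\frac2{9m}I_m$, and Proposition 1 gives $K=2m/9$. With the model known, $K=2/9$. The price is exactly $L/2$, although $C$ has condition number 3. Moreover, $\bar F$ has rank $m$, so by Lemma 1 a linear protocol that is exact without noise needs at least $m$ scalar transmissions. Traffic that grows with $L$, as in [1], is therefore unavoidable for such protocols.

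For $J$ sensors with one observation each and fixed $\kappa$, Proposition 2 gives the following worst-case orders.

| Network | Known model, $R$ | Row-wise knowledge, $Q$ |
|---|---|---|
| Star | $1$ | $1$ |
| Bounded-degree expander | $1$ | $\log^2J$ |
| Square grid | $\log J$ | $J$ |
| Path | $J$ | $J^2$ |

The resistances are standard [14]. Equal edge lengths give all the lower bounds on $Q$, and (6) gives the upper bounds for the path and the expander. On the star, every path has at most two edges, so $Q\le2$. On the grid, route each pair along a row and then a column. Each path has $O(J^{1/2})$ edges and each edge lies on $O(J^{3/2})$ paths, so the Cauchy–Schwarz inequality gives $Q=O(J)$.

## 6. CONCLUSIONS

We determined the optimal noise constant of linear distributed LMMSE estimation under row-wise covariance knowledge, for finite model families and average energy budgets. Under (a2), its worst case is of the order of the spread $Q$ on every network, compared with the resistance $R$ for a known model. Deterministic nonlinear processing cannot remove this loss when only means and covariances are guaranteed. We have not determined the sharp dependence on $\kappa$, or whether the upper bound in (8) survives when the row-sum condition is weakened to a bound on the eigenvalues.
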